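# The Exact Local Stability Range of Relaxed Alternating Minimization Schemes for Rate-Distortion-Perception Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed alternating minimization (RAM) scheme of Serra, Stavrou and Kountouris computes the rate-distortion-perception function by explicit Blahut-Arimoto passes, but only for a limited range of the perception multiplier $s_P$. We determine how far its free predictor can extend this range. We consider $f$-divergences with continuous $f''>0$, and predictors that are smooth, time-invariant, consistent and symmetric, and that see the distortion only through passes. With $k$ stored iterates and $j$ passes per iteration, the exact threshold on the curvature $s_Pt^2f''(t)$ is $\csc^2\frac{\pi}{2j(k+1)}$. If the curvature exceeds it at some $t$, every such scheme is unstable on a four-letter instance. For each smaller curvature bound, one explicit scheme converges locally and exponentially at every positive optimum that meets the bound. We also find the exact threshold when damping and momentum are allowed. Both results follow from a sharp inequality for polynomials in two variables. Finally, we give a Bernoulli source with Hamming distortion and Kullback-Leibler perception on which plain RAM is unstable for every $s_P>0$, and chaotic for all small $s_P>0$.

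## I. Introduction

The rate-distortion-perception function (RDPF) of Blau and Michaeli [2] adds to Shannon's problem a bound on the divergence between the laws of the source and of its reconstruction. This constraint makes the Blahut-Arimoto (BA) update [3] implicit, because the new test channel depends on its own output law.

Serra, Stavrou and Kountouris [1] remove this dependence by replacing the unknown output law with a prediction $v$. Their relaxed alternating minimization (RAM) scheme leaves the predictor free. They observe that its choice may restrict the admissible multipliers, so that part of the RDPF can be out of reach. A better predictor might use past iterates or additional BA passes. We ask how much range these two resources can buy.

### A. Related Work

In [1, Theorem 4], RAM is shown to converge provided that the prediction error decays geometrically. In [1, Theorem 8], an interval of multipliers is proposed on which the choice $v[h]=h$ converges exponentially. The recent tutorial [4] still presents the restricted range as the drawback of RAM, and the survey [5] calls for more general BA-type methods. Chen *et al.* [6] obtain an $O(1/n)$ rate in outer iterations by solving the implicit step in an inner loop. We know of no earlier converse for a class of RAM predictors.

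Two special cases of our extremal problem are known in other fields.

- With one function evaluation and $k$ delays, it is the problem of stabilizing a fixed point by delayed feedback. Dmitrishin and Khamitova [7] (see also [8]) found the sharp bound $\cot^2\frac{\pi}{2(k+1)}$ on the magnitude of a negative multiplier. It is attained by Suffridge's polynomials [9].
- With several evaluations and no delay, it is a variant of the Chebyshev problem behind stabilized Runge-Kutta methods [10, Sec. IV.2].

Composing these two constructions is natural. Our task is to prove that no other way of mixing memory and evaluations does better. We borrow the use of the maximum principle for characteristic roots from Jeltsch and Nevanlinna [11]. We also borrow para-orthogonal polynomials and their positive quadrature weights from [12]. Chaos in multiplicative updates was observed for congestion games in [13].

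### B. Contributions

- In Section III, we find the exact curvature threshold for the schemes of Definition 1, for any memory, number of passes and amount of damping (Theorem 1). The converse rests on an extremal inequality (Theorem 2) that contains both special cases above.
- In Section IV, we give a scheme that approaches the threshold (Algorithm 1) and evaluate the result for standard divergences (Corollary 1).
- In Section V, we show that the interval in [1, Theorem 8] can reduce to the point $0$ (Theorem 3). We also determine, up to constants, the resources that RAM needs for smoothed total variation (Corollary 2).

All our convergence guarantees are local.

### C. Notation

The alphabet $\mathcal X$ is finite, and $\mathcal P$ is the set of strictly positive distributions on it. Products, powers and logarithms of vectors are taken entrywise. We write $\mathsf N[w]=w/\sum_y w(y)$. Logarithms are natural, and $T_j$ is the Chebyshev polynomial with $T_j(\cos\phi)=\cos j\phi$.

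## II. Preliminaries

### A. The RDPF and BA Passes

Fix $s_D,s_P>0$ and $f\in C^2(0,\infty)$ with $f(1)=0$ and $f''>0$. An *instance* consists of a source $p\in\mathcal P$ and a distortion $d:\mathcal X^2\to[0,\infty)$. Its kernel is $K=e^{-s_Dd}$. The corresponding point of the RDPF is obtained by minimizing the convex function

$$I(X;Y)+s_D\,\mathbb E\,d(X,Y)+s_P\sum_y q(y)f\big(p(y)/q(y)\big)\tag{1}$$

over channels $Q(y|x)$, where $q$ is the law of $Y$. The optimal $q$ is unique because $f''>0$. We call the instance *regular* if this $q$ belongs to $\mathcal P$.

For $v\in\mathcal P$, let $G(v)(y)=s_P[f(t)-tf'(t)]$ with $t=p(y)/v(y)$. A *pass* with base $b\in\mathcal P$ and prediction $v\in\mathcal P$ returns

$$B(b,v)(y)=\sum_x p(x)\frac{K(x,y)w(y)}{\sum_{y'}K(x,y')w(y')},\qquad w=b\,e^{-G(v)}.\tag{2}$$

RAM is the iteration $h\mapsto B(h,v[h])$. We call it *plain* when $v[h]=h$. The *curvature* is

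$$\gamma(t)=s_P\,t^2f''(t).$$

### B. Relaxed Schemes

**Definition 1.** (Schemes) A *$(k,j)$-scheme* stores $H=(h_1,\dots,h_k)\in\mathcal P^k$. An iteration first computes $y_l=B(b_l,v_l)$ for $l=1,\dots,j$, where $b_l$ and $v_l$ are functions of $(H,y_1,\dots,y_{l-1})$. It then replaces each $h_i$ by a function of $(H,y_1,\dots,y_j)$.

These design maps take values in $\mathcal P$. They are defined and $C^1$ near the diagonal, where all arguments coincide, and they satisfy the following conditions.

- (a) They may depend on $p,f,s_D,s_P$, but not on $d$ or on the iteration number.
- (b) (Consistency) They return $h$ when all their arguments equal $h$.
- (c) (Symmetry) They commute with the permutations of $\mathcal X$ that preserve $p$.

**Definition 2.** (Inertia and RAM type) Consider the differential of the state update with respect to $H$, with $y_1,\dots,y_j$ held fixed. A scheme has *inertia at most $\rho$* if this differential has spectral radius at most $\rho$, for every $p$ and at every diagonal point.

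A scheme is of *RAM type* if $b_j=h_1$ and the new state is $(y_j,h_1,\dots,h_{k-1})$.

A RAM-type scheme is thus RAM with a predictor built from the last $k$ iterates and $j-1$ trial passes. Its inertia is $0$. The damped update $h\mapsto\rho h+(1-\rho)B(h,h)$ has inertia $\rho$. In general, inertia is the convergence factor that remains when every pass returns the optimum.

We use two standard facts about a fixed point of a $C^1$ map. If the differential has spectral radius below $1$, the iteration is *locally convergent*: nearby orbits converge exponentially. If the spectral radius exceeds $1$, the point is *unstable*: some fixed neighborhood is left by orbits that start arbitrarily close. For schemes, both terms refer to the state $(q,\dots,q)$, where $q$ is optimal.

## III. Main Results

For $k,j\ge1$ and $\rho\in[0,1)$, let $\theta\in(0,\pi/2]$ be the unique solution of

$$\theta+2k\arctan\Big(\frac{1+\rho}{1-\rho}\tan\frac\theta2\Big)=\pi,\tag{3}$$

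and define

$$\Lambda=\Lambda(k,j,\rho)=\csc^2\frac{\theta}{2j}.\tag{4}$$

**Theorem 1.** (Exact range)

(i) Suppose that $\gamma(t)>\Lambda$ for some $t>0$. Then every $(k,j)$-scheme of inertia at most $\rho$ is unstable on some regular instance with four letters and a nonsingular kernel. If $\gamma(1)>\Lambda$, one can use instead the uniform binary source with a positive multiple of the Hamming distortion, and condition (c) is not needed.

(ii) For every $L\in(1,\Lambda)$, there is a $(k,j)$-scheme of inertia at most $\rho$ that is locally convergent on every regular instance with $\max_y\gamma(p(y)/q(y))\le L$. For $\rho=0$, it can be taken of RAM type.

*Proof:* See Appendix D.

For RAM-type schemes the threshold is therefore

$$\Lambda(k,j,0)=\csc^2\frac{\pi}{2j(k+1)}\sim\frac{4}{\pi^2}\,j^2(k+1)^2.\tag{5}$$

Its first values are as follows.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
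| $j=1$ | 2 | 4 | 6.83 |
| $j=2$ | 6.83 | 14.93 | 26.27 |
| $j=3$ | 14.93 | 33.16 | 58.70 |

**Remark 1.** (On damping) For fixed $k$ and $j$, the range can be enlarged without limit only by letting $\rho\to1$, which makes the scheme slow even when a single pass gives the answer. In this limit, (3) gives $\Lambda\sim2j^2/(1-\rho)$ for $k=1$, and $\Lambda\sim4j^2\cot^2(\frac{\pi}{2k})/(1-\rho)^2$ for $k\ge2$.

**Remark 2.** (On Definition 1) The class contains truncated inner fixed-point loops, extrapolation, averaging and momentum, with weights that may depend on the letter and on the current state. It excludes methods that read $K$ directly, such as the Newton scheme of [1]. It also excludes rules that are not differentiable on the diagonal, such as Anderson acceleration.

### A. Linearization

We describe a perturbation of $q$ by $u=\delta\log q$, so that $\mathbb E_q u=0$. For a joint law $\Pi$ of $(X,Y)$ with marginals $p,q\in\mathcal P$, define

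$$(Mu)(y)=\mathbb E\big[\,\mathbb E[u(Y)\mid X]\mid Y=y\big],\qquad \Gamma=\operatorname{diag}\,\gamma\big(p(y)/q(y)\big).$$

Up to a change of coordinates, these are the matrices of [1, Theorem 6]. Parts (i) and (iii) of the next lemma are essentially in [1].

**Lemma 1.** (Fixed points and differentials)

(i) A law $q\in\mathcal P$ is optimal if and only if $B(q,q)=q$.

(ii) Every positive joint law $\Pi$ with marginals $p,q$ is optimal for the kernel $K(x,y)=C\,\Pi(x,y)e^{G(q)(y)}/(p(x)q(y))$, where $C>0$ is any constant that makes $K\le1$.

(iii) At a regular optimum, the differential of (2) is $(u_b,u_v)\mapsto(I-M)(u_b-\Gamma u_v)$.

(iv) If $L\ge1$ and $\Gamma\le LI$, then the eigenvalues of $J=(I-M)(I-\Gamma)$ are real and lie in $[1-L,1)$.

*Proof:* See Appendix A.

### B. The Extremal Problem

In the next theorem, $\chi$ plays the role of the reversed characteristic polynomial of a scheme, and $\lambda$ that of an eigenvalue of $J$.

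**Theorem 2.** (Stability interval) Let $\beta>0$. Let $\chi(\lambda,z)$ be a real polynomial of degree at most $j$ in $\lambda$ and at most $k$ in $z$, such that:

1. $\chi(\lambda,0)\equiv1$ and $\chi(1,1)=0$;
2. $\chi(0,z)=\prod_{i=1}^k(1-a_iz)$ with all $|a_i|\le\rho$;
3. $\chi(\lambda,z)\ne0$ for $\lambda\in[-\beta,0]$ and $|z|<1$.

Then $\beta\le\cot^2\frac{\theta}{2j}=\Lambda-1$.

*Proof:* See Appendix B.

The proof associates with $\chi$ a system of $k+1$ points moving on the unit circle. They start at least $2\theta$ apart, and consistency forces two of them to collide. In a suitable time parameter, their total speed is at most $2j$.

The next lemma shows that the bound is sharp.

**Lemma 2.** (Sharpness) For $0<\beta<\Lambda-1$, there exist $r\in(0,1)$ and real polynomials $P$ and $A$, of degrees at most $j$ and $k$, with $P(0)=A(0)=0$ and $P(1)=A(1)=1$, such that

$$\chi(\lambda,z)=(1-r\rho z)^k-(1-r\rho)^kP(\lambda)A(z)\tag{6}$$

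has no zero with $\lambda\in[-\beta,1)$ and $|z|\le1$.

*Proof:* See Appendix C.

## IV. Algorithmic Implementation and Convergence Analysis

Apply Lemma 2 with $\beta=L-1$. Put $\eta=(1-r\rho)^k$ and expand

$$(1-r\rho z)^k=1-\sum_{i=1}^k\kappa_iz^i,\qquad A(z)=\sum_{i=1}^kA_iz^i,\qquad P(\lambda)=\sum_{l=0}^{j-1}P_l\lambda^{l+1}.$$

These coefficients depend only on $(k,j,\rho,L)$.

**Algorithm 1.** (One iteration, from the state $h_1,\dots,h_k$)

1. Set $y_0=\mathsf N\big[\prod_i h_i^{A_i}\big]$.
2. For $l=1,\dots,j-1$, set $y_l=B(y_{l-1},y_{l-1})$.
3. Set $v=\mathsf N\big[\prod_{l=0}^{j-1}y_l^{P_l}\big]$ and $y_j=B(v,v)$.
4. Return the state $\big(\mathsf N\big[y_j^{\eta}\prod_ih_i^{\kappa_i}\big],h_1,\dots,h_{k-1}\big)$.

This is the scheme of Theorem 1(ii). It needs no rank condition on $K$. For $\rho=0$, Appendix D rewrites it as a RAM-type scheme.

We now apply Theorem 1 to the divergences of [1]. The Jensen-Shannon divergence has $t^2f''(t)=t/(1+t)$. The $\alpha$-divergence has $t^2f''(t)=t^\alpha$. The values $\alpha=0,1,2$ give the reverse Kullback-Leibler (KL) divergence, the KL divergence and a multiple of $\chi^2$.

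**Corollary 1.** (Standard divergences) Consider $(k,j)$-schemes of inertia at most $\rho$.

(i) For the Jensen-Shannon and reverse KL divergences, a scheme that is locally convergent on all regular instances exists if $s_P<\Lambda$. None exists if $s_P>\Lambda$.

(ii) For $\alpha\ne0$ and every $s_P>0$, each scheme is unstable on some regular instance.

(iii) For every $\alpha$, Algorithm 1 is locally convergent on all regular instances with $s_P+|\alpha|s_D\max d\le L$.

*Proof:* We have $\sup\gamma=s_P$ in case (i) and $\sup\gamma=\infty$ in case (ii), so Theorem 1 applies.

For (iii), the equation $B(q,q)=q$ expresses the vector $e^{G(q)}$ as a positive combination of the rows of $K$. Hence any two entries of $G(q)$ differ by at most $s_D\max d$. The vector $\gamma(p/q)$ equals $-\alpha G(q)$ plus a constant. Some entry of it is at most $s_P$, since $p/q$ has an entry $\le1$ and an entry $\ge1$. Thus all its entries are at most $L$. ∎

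## V. Examples

### A. A Source with No Admissible Multiplier

One might expect plain RAM to converge for small $s_P$ on each fixed instance, since it reduces to BA at $s_P=0$. This is false.

**Theorem 3.** (Empty range) Let $p$ be Bernoulli with $p(1)=10^{-5}$, let $d$ be the Hamming distortion, and let $s_D=4$ and $f(t)=t\log t$.

(i) For every $s_P>0$, the derivative of plain RAM at the optimum is less than $-2.8$. At most countably many initial laws lead to convergence to the optimum.

(ii) For all sufficiently small $s_P>0$, plain RAM has periodic orbits of every period and is chaotic in the sense of Li and Yorke [14].

*Proof:* See Appendix E.

The kernel here has full rank and the optimum is positive. The cause of the failure is a letter that the classical rate-distortion solution discards. As $s_P\to0$, it keeps a mass of order $s_P$, so its curvature does not tend to zero. In the limit, its dynamics is Ricker's population map [15].

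### B. Smoothed Total Variation

In [1], the function $|t-1|$ is approximated within $2/(\pi n)$ by $f_n(t)=\frac2\pi(t-1)\arctan(n(t-1))$. The following result shows that no other smoothing is better for RAM, except by a constant factor.

**Corollary 2.** (Cost of smoothing) Suppose that $\big|f(t)-|t-1|\big|\le\varepsilon\le1/8$ for all $t$. A RAM-type $(k,j)$-scheme that is locally convergent on all regular instances must satisfy

$$j(k+1)\ge\sqrt{3s_P/(32\varepsilon)}.$$

For $f=f_n$ and $\varepsilon=2/(\pi n)$, such a scheme exists whenever $j(k+1)>2\sqrt{s_P/\varepsilon}$.

*Proof:* By (5), $\frac4{\pi^2}j^2(k+1)^2\le\Lambda\le j^2(k+1)^2$.

Since $f(1+4\varepsilon)+f(1-4\varepsilon)-2f(1)\ge6\varepsilon$, some $t\ge1/2$ has $f''(t)\ge3/(8\varepsilon)$. At this point $\gamma(t)\ge3s_P/(32\varepsilon)$, and Theorem 1(i) gives the first claim.

For the second, $f_n''(t)=\frac{4n}\pi(1+n^2(t-1)^2)^{-2}$ and $t^2\le2+2(t-1)^2$. Hence $\sup\gamma\le8ns_P/\pi=16s_P/(\pi^2\varepsilon)<\Lambda$, and Theorem 1(ii) applies. ∎

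## VI. Conclusion and Future Directions

Within the class of Definition 1, the local stability range of RAM is determined by the single number $j(k+1)$. Formula (4) gives the exact gain from damping and momentum. For KL perception, plain RAM can fail at every positive multiplier on a fixed binary source.

We have not determined the threshold for convergence from arbitrary initial laws, which may be smaller. We have also not determined the range of nonsmooth or time-varying predictors, which may be larger.

## Appendix A: Proof of Lemma 1

(i) When $q>0$, the derivative of (1) with respect to $Q(y|x)$ is

$$p(x)\big[\log(Q(y|x)/q(y))+s_Dd(x,y)+G(q)(y)\big].$$

It equals $-\infty$ at a zero entry. By convexity, $Q$ is optimal exactly when each row $Q(\cdot|x)$ is proportional to $K(x,\cdot)\,q\,e^{-G(q)}$. The output law of this channel is $B(q,q)$, which proves (i).

(ii) For the stated kernel, this channel is $\Pi(x,y)/p(x)$, and its output law is $q$.

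(iii) The derivative of $G(v)(y)$ with respect to $\log v(y)$ is $\gamma(p(y)/v(y))$. Thus $u:=\delta\log w=u_b-\Gamma u_v$. The channel in (2) changes by $\delta\log Q(y|x)=u(y)-\mathbb E[u(Y)|X=x]$. Averaging over $X$ given $Y=y$ yields $(I-M)u$.

(iv) On $L^2(q)$, the operator $M$ is a conditional expectation followed by its adjoint, so $0\le M\le I$. Each nonzero eigenvalue of $J$ is an eigenvalue of the self-adjoint operator $(I-M)^{1/2}(I-\Gamma)(I-M)^{1/2}$. On unit vectors, its quadratic form lies between $1-L$ and $\max\{0,1-\min_y\Gamma_{yy}\}<1$. ∎

## Appendix B: Proof of Theorem 2

Define

$$\Psi(\lambda,z)=\chi(\lambda,z)+z^{k+1}\chi(\lambda,1/z).$$

For every complex $\lambda$, this is a monic polynomial in $z$ of degree $k+1$ with constant term $1$. Its coefficients have degree at most $j$ in $\lambda$, and

$$\Psi(\lambda,z)=z^{k+1}\Psi(\lambda,1/z).\tag{7}$$

For real $\lambda$, its set of roots is therefore invariant under $z\mapsto1/\bar z$.

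*Step 1: The roots lie on the unit circle for $\lambda\in[-\beta,0]$.* Write $\chi(\lambda,z)=\prod_{i=1}^k(1-c_iz)$. The $c_i$ satisfy $|c_i|\le1$ and are closed under conjugation. Hence the second term of $\Psi$ is $z\prod_i(z-\bar c_i)$. For $|z|<1$ we have $|z-\bar c_i|\le|1-c_iz|$, so the second term is strictly smaller in modulus than the first. There is no root inside the circle, and by (7) there is none outside.

*Step 2: At $\lambda=0$, the roots are simple and at angular distance at least $2\theta$.* They are the solutions of $\Theta(z)=-1$, where

$$\Theta(z)=z\prod_{i=1}^k\frac{z-a_i}{1-\bar a_iz},\qquad \frac{d}{d\vartheta}\arg\Theta(e^{\mathrm i\vartheta})=1+\sum_{i=1}^k\frac{1-|a_i|^2}{|e^{\mathrm i\vartheta}-a_i|^2}>0.\tag{8}$$

Consider the integral of one Poisson kernel in (8) over an arc of length $2\theta$. It is harmonic in $a_i$, so its maximum over $|a_i|\le\rho$ is attained on $|a_i|=\rho$. The kernel decreases with angular distance, so the maximum occurs when $a_i$ faces the center of the arc. Its value is $4\arctan(\frac{1+\rho}{1-\rho}\tan\frac\theta2)$.

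By (3), $\arg\Theta$ thus increases by at most $2\pi$ on such an arc. It increases by exactly $2\pi$ between consecutive roots, which proves the claim.

*Step 3: Two roots collide.* We have $\Psi(1,1)=2\chi(1,1)=0$. Differentiating (7) gives $\partial_z\Psi(1,1)=\frac{k+1}2\Psi(1,1)=0$. So the discriminant of $\Psi(\lambda,\cdot)$, which is a polynomial in $\lambda$, vanishes at $1$ but not at $0$. Let $\lambda_0\in(0,1]$ be its smallest positive zero.

On $[0,\lambda_0)$, the roots form distinct continuous branches. The map $z\mapsto1/\bar z$ permutes these branches. The permutation is locally constant and is the identity at $\lambda=0$, so every branch stays on the circle. By continuity and Step 1, all roots lie on the circle for every $\lambda\in[-\beta,\lambda_0]$.

*Step 4: The total speed of the roots is bounded.* For complex $\lambda$, denote the roots by $z_i(\lambda)$. Since their product has modulus $1$, Jensen's formula gives

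$$m(\lambda):=\frac1{2\pi}\int_0^{2\pi}\log|\Psi(\lambda,e^{\mathrm i\vartheta})|\,d\vartheta=\frac12\sum_{i=1}^{k+1}\big|\log|z_i(\lambda)|\big|.$$

The function $m$ is continuous and subharmonic. It vanishes on $[-\beta,\lambda_0]$ and is at most $j\log|\lambda|+O(1)$ at infinity. By the maximum principle, it is at most $j$ times the Green function of the complement of this segment, with pole at infinity. In terms of

$$\lambda(\phi)=-\beta+(\lambda_0+\beta)\cos^2(\phi/2),\qquad\phi\in\mathbb C,$$

this reads

$$m(\lambda(\phi))\le j\,|\operatorname{Im}\phi|.\tag{9}$$

Let $\phi_0\in(0,\pi)$ satisfy $\lambda(\phi_0)=0$. Near each $\phi\in(0,\phi_0]$ the roots are simple. They can therefore be written as $e^{\mathrm i\vartheta_i(\phi)}$, where the $\vartheta_i$ are analytic and real for real $\phi$. Evaluate (9) at $\phi+\mathrm i\epsilon$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives

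$$\sum_{i=1}^{k+1}|\vartheta_i'(\phi)|\le2j.$$

*Step 5: Conclusion.* As $\phi$ decreases from $\phi_0$ to $0$, the angular distance between any two roots stays at least $2\theta-2j\phi_0$. At $\phi=0$, two roots coincide. Hence $\phi_0\ge\theta/j$. The equation $\lambda(\phi_0)=0$ now gives

$$\beta=\lambda_0\cot^2(\phi_0/2)\le\cot^2\frac\theta{2j}.\qquad∎$$

## Appendix C: Proof of Lemma 2

The construction follows the equality case of Appendix B: one pair of roots moves, and the others stay fixed.

Take all $a_i=\rho$ in (8). The polynomial

$$\Psi_0(z)=(1-\rho z)^k+z(z-\rho)^k$$

has $k+1$ simple roots on the unit circle. By (3), they include $e^{\pm\mathrm i\theta}$. They do not include $1$, since $\Theta(1)=1$. Partial fractions give

$$\frac{(1-\rho z)^k}{\Psi_0(z)}=\frac1{1+\Theta(z)}=\sum_{\zeta:\,\Psi_0(\zeta)=0}\frac{\nu_\zeta}{1-z/\zeta},\qquad \nu_\zeta=\frac{\Theta(\zeta)}{\zeta\Theta'(\zeta)}.$$

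The weights are positive by (8) and equal at conjugate roots. Setting $z=0$ shows that they sum to $1$.

Let $\nu$ be the weight of $e^{\mathrm i\theta}$. Let $S(z)=\prod(1-z/\zeta)$ and $E(z)=\sum\nu_\zeta/(1-z/\zeta)$, both taken over the $k-1$ roots other than $e^{\pm\mathrm i\theta}$. For real $c$, define

$$F_c(z)=S(z)\big[2\nu(1-cz)+(1-2cz+z^2)E(z)\big].$$

This is a real polynomial of degree at most $k$ in $z$, and it is affine in $c$. It satisfies $F_c(0)=1$ and $F_{\cos\theta}(z)=(1-\rho z)^k$.

For $c=\cos\vartheta$, we have

$$\frac{F_c(z)}{S(z)(1-2cz+z^2)}=\frac{\nu}{1-ze^{\mathrm i\vartheta}}+\frac{\nu}{1-ze^{-\mathrm i\vartheta}}+E(z).\tag{10}$$

On the closed unit disc, away from its poles, the right side has real part at least $1/2$. Thus $F_c$ has no zero in $|z|<1$ when $c\in[-1,1]$.

Now take $c=1$. At a root of $S$, the polynomial $SE$ is nonzero, and hence so is $F_1$. Together with (10), this shows that $z=1$ is the only zero of $F_1$ in the closed disc. Since $E(1)=(1-2\nu)/2$, at $(c,z)=(1,1)$ we have

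$$\partial_zF=-2\nu S(1),\qquad\partial_cF=-S(1).$$

Apply the implicit function theorem and compactness of the disc. For $c_1>1$ close to $1$ and all $c\in[1,c_1]$, the polynomial $F_c$ has exactly one zero $z(c)$ in the closed disc. This zero is real, positive and strictly decreasing in $c$. Put $r=z(c_1)\in(0,1)$. Then

$$F_{c_1}(r)=0,\qquad F_c(rz)\ne0\quad\text{for }c\in[-1,c_1),\ |z|\le1.\tag{11}$$

Let $\xi$ be the affine function with $\xi(0)=\cos(\theta/j)$, $\xi(1)>1$ and $T_j(\xi(1))=c_1$. As $c_1\downarrow1$,

$$\xi(-\beta)\to\cos(\theta/j)-\beta\big(1-\cos(\theta/j)\big)>-1.$$

Choose $c_1$ so that $\xi(-\beta)\ge-1$. Then $T_j(\xi(\lambda))\in[-1,c_1)$ for all $\lambda\in[-\beta,1)$. Finally, set

$$P(\lambda)=\frac{T_j(\xi(\lambda))-\cos\theta}{c_1-\cos\theta},\qquad A(z)=\frac{(1-r\rho z)^k-F_{c_1}(rz)}{(1-r\rho)^k}.$$

These polynomials have the required degrees and values at $0$ and $1$. Because $F_c$ is affine in $c$, the polynomial (6) equals $F_{T_j(\xi(\lambda))}(rz)$. The claim follows from (11). ∎

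## Appendix D: Proof of Theorem 1

*Part (i).* Write $\gamma=\gamma(t)$, so that $\gamma>\Lambda\ge2$. Let $\epsilon=1/(2+2t)$. On $\{1,2,3,4\}$, take

$$p=\epsilon(1,1,t,t),\qquad q=\epsilon(t,t,1,1),\qquad
\Pi_\sigma=\frac\epsilon2\begin{pmatrix}0&0&1+\sigma&1-\sigma\\0&0&1-\sigma&1+\sigma\\t&t&0&0\\t&t&0&0\end{pmatrix},$$

where $\sigma\in[0,1]$. Each $\Pi_\sigma$ has marginals $p,q$. The vector $u=(0,0,1,-1)$ satisfies $Mu=\sigma^2u$ and $\Gamma u=\gamma u$.

By condition (a) and Lemma 1(iii), the differential of one iteration at $(q,\dots,q)$ is a polynomial in the entries of $M$, with coefficients that do not depend on the coupling. We use this formula to define it for all couplings of $p$ and $q$, including those with zero entries.

The transposition of letters $3$ and $4$ preserves $p$ and $q$, and its $(-1)$-eigenspace is $\mathbb Ru$. By condition (c), every partial differential of every design map acts on $\mathbb Ru$ as a real scalar. By condition (b), the scalars belonging to one design map sum to $1$. On this line, a pass acts as

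$$(u_b,u_v)\mapsto\lambda\,\frac{u_b-\gamma u_v}{1-\gamma},\qquad\lambda=(1-\sigma^2)(1-\gamma).$$

As $\sigma$ varies, $\lambda$ covers $[1-\gamma,0]$.

Let $\mathbf x\in\mathbb R^k$ and $\mathbf y\in\mathbb R^j$ be the coordinates along $u$ of the state and of the pass outputs. The differential leaves $(\mathbb Ru)^k$ invariant and acts on it by

$$\mathbf y=\lambda(U\mathbf x+Z\mathbf y),\qquad\mathbf x^+=V\mathbf x+W\mathbf y.\tag{12}$$

The real matrices $U,Z,V,W$ do not depend on $\lambda$, and $Z$ is strictly lower triangular. The rows of $[U\ Z]$ and of $[V\ W]$ sum to $1$. By the inertia bound, $V$ has spectral radius at most $\rho$.

Thus $\mathbf x^+=D(\lambda)\mathbf x$, where $D(\lambda)=V+\lambda W(I-\lambda Z)^{-1}U$. Since $\det(I-\lambda Z)=1$, a Schur complement gives

$$\chi(\lambda,z):=\det\big(I-zD(\lambda)\big)=\det\begin{pmatrix}I-zV&-zW\\-\lambda U&I-\lambda Z\end{pmatrix}.$$

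Only $k$ rows contain $z$ and only $j$ rows contain $\lambda$, which gives the degree bounds of Theorem 2. Clearly $\chi(\lambda,0)=1$. At $\lambda=1$, the all-ones vectors solve (12) with $\mathbf x^+=\mathbf x$, so $\chi(1,1)=0$. Hypothesis 2 holds because $D(0)=V$.

Since $\gamma-1>\Lambda-1$, hypothesis 3 must fail for $\beta=\gamma-1$. Hence, for some $\sigma$, the differential at $\Pi_\sigma$ has spectral radius greater than $1$. The same holds for all nearby couplings of $p$ and $q$.

Positive nonsingular couplings are dense among all couplings. Indeed, mixing with $pq^{\mathsf T}$ gives positivity. The determinant is not identically zero on the affine space of matrices with marginals $p,q$, because that space contains the nonsingular matrix $pq^{\mathsf T}+I-\frac14\mathbf 1\mathbf 1^{\mathsf T}$. Lemma 1(ii) now provides the required instance.

If $\gamma(1)>\Lambda$, take $p=q=(\frac12,\frac12)$, $u=(1,-1)$ and

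$$\Pi_\sigma=\frac14\begin{pmatrix}1+\sigma&1-\sigma\\1-\sigma&1+\sigma\end{pmatrix}.$$

The tangent space is $\mathbb Ru$, so the same argument applies without condition (c). By continuity, the unstable $\sigma$ can be chosen in $(0,1)$. It corresponds to $s_Dd(x,y)=\mathbf 1\{x\ne y\}\log\frac{1+\sigma}{1-\sigma}$.

*Part (ii).* In each normalized product of Algorithm 1, the exponents sum to $1$. Such a product satisfies conditions (a)–(c), and its differential on the diagonal is the corresponding linear combination. The algorithm uses $j$ passes and has inertia $r\rho\le\rho$.

By Lemma 1(iii), its linearization is

$$u^{(n+1)}=\sum_{i=1}^k\big(\kappa_iI+\eta A_iP(J)\big)u^{(n+1-i)}.$$

Triangularize $J$. The nonzero eigenvalues of this recursion are then the reciprocals of the zeros $z$ of (6), where $\lambda$ runs over the eigenvalues of $J$. By Lemma 1(iv) and Lemma 2, they all have modulus below $1$. This proves local convergence.

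When $\rho=0$, step 4 returns $(y_j,h_1,\dots,h_{k-1})$. It remains to change the base of the last pass to $h_1$.

The map $v\mapsto G(v)$, taken modulo constant vectors, is the gradient on $\mathcal P$ of a function with positive definite Hessian. It is therefore a $C^1$ diffeomorphism onto an open set. Near the diagonal, there is a unique $v'\in\mathcal P$ with

$$G(v')=G(v)+\log(h_1/v)\quad\text{modulo constants}.$$

This predictor is $C^1$ and satisfies (a)–(c). By (2), $B(h_1,v')=B(v,v)$ for every kernel. ∎

## Appendix E: Proof of Theorem 3

Write $p=10^{-5}$, $a=e^{-4}$ and $s=s_P$, and identify a law with its mass at letter $1$. Here $G(v)(y)=-s\,p(y)/v(y)$. Plain RAM is the real analytic map $\Phi:(0,1)\to(0,1)$ given by

$$\Phi(h)=pQ_1+(1-p)Q_0,\qquad Q_1=\frac{\omega}{\omega+a},\qquad Q_0=\frac{a\omega}{1+a\omega},$$

where

$$\omega=\frac h{1-h}\exp\Big(\frac{s(p-h)}{h(1-h)}\Big).$$

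The optimum $q$ lies in $(0,1)$, since the KL term is infinite otherwise.

*Part (i).* Evaluate all quantities at $h=q$. By Lemma 1(iii),

$$\Phi'(q)=(1-\mu)(1-\bar\gamma),\qquad\mu=\frac{p(1-p)(Q_1-Q_0)^2}{q(1-q)},\qquad\bar\gamma=s\,\frac{p-2pq+q^2}{q(1-q)}.$$

Here $\mu$ is the squared correlation of $X$ and $Y$, which is the nontrivial eigenvalue of $M$.

Concavity gives $q(1-q)\ge(1-p)Q_0(1-Q_0)$. Also, $Q_1-Q_0=\omega(1-a^2)/((\omega+a)(1+a\omega))$. Therefore

$$\mu\le\frac{p\,\omega}{a(\omega+a)^2}\le\frac p{4a^2}<0.01.$$

Next, using $(1+a\omega)/(\omega+a)\le1/a$, we obtain

$$\frac q{1-q}\le\frac{pQ_1+(1-p)Q_0}{(1-p)(1-Q_0)}\le\omega\Big(a+\frac p{(1-p)a}\Big)<e^{-3.9}\,\omega.$$

By the definition of $\omega$, this means that $s(p-q)/(q(1-q))>3.9$. Since $p-2pq+q^2>p-q$, it follows that $\bar\gamma>3.9$. Hence $\Phi'(q)<-0.99\cdot2.9<-2.8$.

An orbit can converge to a repelling fixed point only by landing on it. Since $\Phi$ is analytic and nonconstant, every point has at most countably many preimages. This proves (i).

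*Part (ii).* Substitute $h=sp/x$. As $s\downarrow0$, the map $x\mapsto sp/\Phi(sp/x)$ converges, locally uniformly on $(0,\infty)$, to the Ricker map

$$x\mapsto Cxe^{-x},\qquad C=\big((1-p)a+p/a\big)^{-1}\in(53,53.1).$$

Under this map, the orbit of $x_0=0.02$ has $x_1\in(1.03,1.05)$, $x_2\in(19,20)$ and $x_3<10^{-5}$. Thus $x_3<x_0<x_1<x_2$.

These strict inequalities persist for all small $s$. The point $h=sp/x_0$ then satisfies

$$\Phi^3(h)>h>\Phi(h)>\Phi^2(h).$$

By [14, Theorem 1], a continuous self-map of an interval with such a point has periodic points of every period and an uncountable scrambled set. ∎
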